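# On the Limitations of the Disc Decomposition: Almost All Large Transitive Games Have No Transitive Disc

Claude

*Autonomous unpublished manuscript*

**Abstract.** The disc decomposition writes a symmetric zero-sum game as a sum of rank-two games, of which at most one is transitive. It has been proposed as a way to recognize transitive games, and its known failures have been described as rare. We show that failure is typical under the uniform measure. A uniformly random transitive game with $n$ players has a transitive disc with probability $e^{-(\kappa+o(1))\sqrt n}$. The constant is explicit: $\kappa\approx0.195$ in the probability space and $\kappa\approx0.285$ in the logit space. The first constant also governs the single disc that globally minimizes the cross entropy. We then study a round robin in which the better player wins each match with probability $3/4$. If each pair plays $N\gg\log n$ matches, the empirical game is transitive with probability tending to one. For its probability-space or cross-entropy disc, this holds if and only if $N/n\to\infty$.

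## 1 INTRODUCTION

A game is transitive when, whenever $a$ beats $b$ and $b$ beats $c$, player $a$ also beats $c$. The Elo model assumes more, namely that log-odds add up along such chains, and it can therefore misrank the players of a transitive game.

Bertrand, Czarnecki and Gidel (2023) proposed an alternative based on the normal decomposition of a skew-symmetric matrix into orthogonal rank-two components, called discs. They proved that *at most one* disc is transitive, and they declare a game transitive when its largest disc is. In their experiments they also fit this disc by minimizing a cross entropy.

One would like to replace "at most one" by "exactly one" when the game is transitive. Vadori and Savani (2024) gave a counterexample with two discs, and described such cases as rare. This leaves open a guarantee for most games, or for simple games observed with little noise. We therefore ask:

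> *how often does a transitive game have a transitive disc?*

Our contributions are as follows.

- We find the sharp exponent for the probability that a transitive disc exists, when the margins are i.i.d. with positive mean, positive variance and an exponential moment (Theorem 1). In particular, the transitive games that have such a disc occupy a fraction $e^{-(\kappa+o(1))\sqrt n}$ of the volume of all transitive games.
- We prove the same law for the global minimizer of the cross entropy on uniform transitive games (Theorem 2). On these games, each of the fits we study predicts that the worst player beats the best with probability tending to $1/2$ (Proposition 3).
- For the game with constant winning probability $3/4$, observed through $N\gg\log n$ matches per pair, we find the limiting probability that the probability-space or cross-entropy disc is transitive. The transition takes place at $N\asymp n$, that is, at order $n^3$ matches in total (Theorem 3).

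Section 2 gives the definitions, Section 3 treats known payoff matrices, and Section 4 treats estimated ones. The proofs are in the appendix.

**Notation.** Players are indexed by $j,k\in[n]$, and $i$ is the imaginary unit. The sigmoid is $\sigma$, the binary cross entropy is $\mathrm{bce}$, and the standard normal distribution function is $\Phi$. Scalar functions act entrywise. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. Limits are taken as $n\to\infty$.

**Related Work.** Discs were used to describe games by Balduzzi et al. (2018, 2019). The closest results to ours are Theorem 2 of Bertrand et al. (2023) and Proposition 1 of Vadori and Savani (2024), both recalled above. Neither estimates how frequent transitive discs are.

The mean of our random games is the noisy sorting model (Braverman and Mossel, 2008). Its Fourier diagonalization is known, and Kunisky, Spielman and Yu (2024) used it to study the detection of a planted ranking from the top eigenvalue. Entrywise guarantees for spectral ranking with an additive mean were given by d'Aspremont, Cucuringu and Tyagi (2021) and by Zhong and Ling (2023). Bykhovskaya, Espana and Fan (2026) study eigenvalues and eigenplanes for skew-symmetric signals of fixed rank. Here the mean has unbounded rank, and we need the probability of a rare event involving about $\sqrt n$ coordinates of the fit.

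Two techniques are borrowed: leaving out one row to obtain entrywise bounds (see Abbe et al., 2020), and the net argument for nearly sparse vectors (see Rudelson and Vershynin, 2008).

## 2 BACKGROUND

### 2.1 Transitive Games

**Definition 1.** A *game* is a matrix $P\in[0,1]^{n\times n}$ with $P_{jk}+P_{kj}=1$. In a skew-symmetric matrix $X$, player $j$ *beats* player $k$ if $X_{jk}>0$. The matrix $X$ is *transitive* if this relation is transitive. The game $P$ is transitive if $2P-1$ is.

Up to a null set, the transitive games form $n!$ congruent cubes in $[0,1]^{\binom n2}$, one for each ranking. After relabeling the players, the uniform measure on transitive games is therefore the following.

**Example 1** *(Uniform Transitive Game).* The entries $P_{jk}$, $j<k$, are independent and uniform on $(1/2,1)$.

Its expectation is our second example.

**Example 2** *(Constant-Margin Game).* $P_{jk}=3/4$ for all $j<k$. Equivalently, $2P-1=J/2$, where $J_{jk}=\operatorname{sign}(k-j)$.

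### 2.2 The Disc Decomposition

For $z=u+iv\in\mathbb C^n$, let
$$D(z)=uv^\top-vu^\top,\qquad\text{so that}\qquad D(z)_{jk}=\operatorname{Im}(\bar z_jz_k).$$
A *disc* is a nonzero matrix of this form. We use the following variant of Propositions 1 and 2 of Bertrand et al. (2023). All half-planes are bounded by a line through the origin.

**Proposition 1** *(Half-Planes).* If the points $z_j$ lie in an open half-plane, then $D(z)$ is transitive. If $D(z)$ is transitive, then they lie in a closed half-plane. In particular, the range of a transitive disc contains a nonzero nonnegative vector.

Every real skew-symmetric matrix has a *normal decomposition*
$$\sum_l\lambda_l\big(u^{(l)}v^{(l)\top}-v^{(l)}u^{(l)\top}\big),\qquad \lambda_1\ge\lambda_2\ge\dots>0,$$
in which the vectors form an orthonormal family. The first term is the *leading disc*. Bertrand et al. (2023) consider three ways to fit a disc to a game $P$:

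- the *probability-space disc* is the leading disc of $2P-1$;
- the *logit-space disc* is the leading disc of $\operatorname{logit}(P)$;
- the *cross-entropy disc* is a global minimizer of $\sum_{j,k}\mathrm{bce}(P_{jk},\sigma(X_{jk}))$ over skew-symmetric $X$ of rank at most two.

When a decomposition or a minimizer is not unique, our results hold for any choice.

## 3 MAIN RESULTS

We start from the constant-margin game (Section 3.1). We then treat random games under the normal decomposition (Section 3.2) and the cross entropy (Section 3.3). A worst-case example closes the section.

### 3.1 Study of the Constant-Margin Game

Let $\theta_j=\pi(j-\frac12)/n$ and $\zeta_j=e^{i\theta_j}$.

**Proposition 2** *(The Players Fill a Half-Circle).* For large $n$, each of the three fits of Example 2 is a positive multiple of $D(\zeta)$.

This disc is transitive, but the best and worst players are almost antipodal. If a strong player is rotated slightly clockwise, or a weak player slightly counterclockwise, the weak one is predicted to beat the strong one. Together with an average player, they then form a cycle.

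### 3.2 Normal Decomposition of a Random Game

Define
$$\mathcal I=-\int_0^\infty\log\Phi(t)\,dt\approx0.4775 .$$

**Theorem 1** *(Transitive Discs Are Rare).* Let $A$ be an $n\times n$ skew-symmetric matrix with i.i.d. entries above the diagonal. Assume that their law does not depend on $n$, has mean $\mu>0$ and variance $\tau^2>0$, and satisfies $\mathbb Ee^{a|A_{12}|}<\infty$ for some $a>0$. Then each of the events

1. the leading disc of $A$ is transitive,
2. some disc in the normal decomposition of $A$ is transitive,

has probability
$$\exp\big(-(\kappa+o(1))\sqrt n\big),\qquad\text{where}\quad \kappa=\frac{\mathcal I\,\tau}{\sqrt2\,\mu}.$$

If the law is supported on $(0,\infty)$, then $A$ itself is always transitive. In Example 1, the margin $2P_{12}-1$ is uniform on $(0,1)$, while $\operatorname{logit}(P_{12})$ has mean $2\log2$ and second moment $\pi^2/3$. The constants in the probability and logit spaces are thus, respectively,
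$$\frac{\mathcal I}{\sqrt6}\approx0.195\qquad\text{and}\qquad \mathcal I\sqrt{\frac{\pi^2}{24\log^22}-\frac12}\approx0.285 .$$

The idea of the proof is the following. The randomness moves each extreme player along the circle by a nearly Gaussian number of ranks, with standard deviation $s\sim\tau\sqrt n/(\sqrt8\,\mu)$. These moves are nearly independent, apart from a common rotation. The probability that no player leaves the half-circle at either end is then roughly $\prod_{k\ge1}\Phi(k/s)^2\approx e^{-2\mathcal Is}$. The proof makes this approximation valid on rare events, and rules out the other discs by a separate argument.

### 3.3 Cross-Entropy Fit

**Theorem 2** *(The Same Rate for the Cross Entropy).* The cross-entropy disc of a uniform transitive game is transitive with probability
$$\exp\big(-(\mathcal I/\sqrt6+o(1))\sqrt n\big).$$

This fit solves a nonconvex problem, so the main additional step is to locate its global minimizers (Lemma 2). The failure can already be seen in a single prediction.

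**Proposition 3** *(Best Against Worst).* In a uniform transitive game, each of the three fits predicts that player $n$ beats player $1$ with probability tending to $1/2$.

The stationary Elo score never makes this error. Its first-order condition is $\sum_k\sigma(u_j-u_k)=\sum_kP_{jk}$, so it orders players by their row sums. The first row sum exceeds $n/2$, and the last is below $n/2$.

### 3.4 Worst-Case Games

For the random games above, the leading disc typically becomes transitive once $o(n)$ players are discarded. One could thus relax the test by tolerating a few outliers. The next result shows that this gives no worst-case guarantee.

**Proposition 4** *(Half of the Players).* For every $\varepsilon>0$ and all large $n$, there is a transitive game without ties whose probability-space disc is not transitive on any set of more than $(\frac12+\varepsilon)n$ players. The same holds in the logit space. The constant $\frac12$ is optimal, as every disc is transitive on some set of at least $n/2$ players.

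## 4 EMPIRICAL GAMES

Suppose now that each pair in Example 2 plays $N=N(n)$ independent matches, and let $\hat P$ be the matrix of winning frequencies. For $0\le s<\infty$, let $M_s$ and $M'_s$ be independent copies of
$$\min_{k\ge1}\big(k-\tfrac12+sg_k\big),$$
where the $g_k$ are independent standard Gaussians. Set $Q(s)=\mathbb P(M_s+M_s'>0)$ and $Q(\infty)=0$.

**Theorem 3** *(The Threshold Is $n$ Matches per Pair).* Assume $N/\log n\to\infty$. Then $\hat P$ is transitive, with the correct ranking, with probability tending to one. Let $p_n$ be the probability that its probability-space disc is transitive. Then
$$\sqrt{\frac{3n}{8N}}\to s\in[0,\infty]\quad\Longrightarrow\quad p_n\to Q(s).$$
In particular, $p_n\to1$ if and only if $N/n\to\infty$, and $p_n\to0$ if and only if $N/n\to0$. The same statements hold for the cross-entropy disc.

For $\log n\ll N\ll n$, with probability tending to one, the better player wins the majority of matches in every pair, and yet the fitted disc is not transitive.

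## 5 CONCLUSION

The bound of at most one transitive disc cannot be turned into an existence statement for most transitive games. Under the uniform measure the typical number is zero, and we have determined the exponent at which exceptions disappear. The same mechanism affects the cross-entropy fit and estimated payoff matrices.

**Limitation.** Our results are asymptotic. In our random games the expected margin does not grow with the gap in rank, whereas it often does in real games, and we draw no conclusion about chess or StarCraft II. The random-game results concern the transitivity verdict and the extreme players: the fitted disc still predicts most winners correctly. For the cross entropy we treat one globally optimal disc, and not the local optima that an algorithm may return.

---

Appendix A sets up a common framework for the three fits. Appendix B describes the fitted disc. Appendix C proves the statements of the main text.

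## A PRELIMINARIES

### A.1 A Fourier Basis

Let $S$ be the orthogonal map $(x_1,\dots,x_n)\mapsto(x_2,\dots,x_n,-x_1)$. For odd $q\in(-n,n]$, the vectors $\zeta^{(q)}=(e^{iq\theta_j})_j$ form an orthogonal basis of $\mathbb C^n$, and $S\zeta^{(q)}=e^{i\pi q/n}\zeta^{(q)}$.

If $a_d=a_{n-d}$, then $\sum_{d=1}^{n-1}a_dS^d$ is the skew-symmetric matrix with entry $a_{k-j}$ at $j<k$. Pairing $d$ with $n-d$ shows that its eigenvalue on $\zeta^{(q)}$ is
$$i\sum_{d=1}^{n-1}a_d\sin(\pi qd/n).\tag{1}$$
In particular,
$$J\zeta^{(q)}=i\cot\Big(\frac{\pi q}{2n}\Big)\zeta^{(q)}.\tag{2}$$

### A.2 The Common Framework

Let $A=\mu J+W$, where $\mu>0$ is fixed. The matrix $W$ is skew-symmetric, with i.i.d. centered entries of variance $\tau^2$ above the diagonal. Their law may depend on $n$, provided that for a constant $C_0$,
$$0<\tau\le C_0,\qquad \mathbb E\exp\big(|W_{12}|/(C_0\tau)\big)\le2 .$$
Let $\hat X$ minimize
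$$F(X)=\sum_{j,k}\big(\psi(X_{jk})-A_{jk}X_{jk}\big)$$
over skew-symmetric matrices of rank at most two. We consider two cases.

- **(LS)** $\psi(x)=x^2/2$. Every leading disc of $A$ is a minimizer, by the Eckart–Young theorem.
- **(CE)** $\psi(x)=\log\cosh x$, $A=2P-1$ and $\mu=1/2$. Since $\mathrm{bce}(p,\sigma(2x))=\log(2\cosh x)-(2p-1)x$, the cross-entropy disc is $2\hat X$.

If $\hat X$ is a positive multiple of $D(z)$, differentiating $F$ in $\operatorname{Re}z$ and $\operatorname{Im}z$ gives
$$(\psi'(\hat X)-A)z=0.\tag{3}$$

For a constant $K$, let $\mathcal G$ be the event $\|W\|\le K\tau\sqrt n$. In case (CE), the event $\mathcal G$ also requires that all $|A_{jk}|<1$, and that each row has at most $n/200$ entries with $|A_{jk}|>1-1/400$. Then $F$ is coercive on $\mathcal G$, so $\hat X$ exists. In Example 1, these extra conditions fail with probability at most $ne^{-cn}$, by Hoeffding's inequality.

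Throughout, $n$ is large. The positive constants $c,C$ may depend on $\mu,C_0,K$ and on other parameters declared fixed.

We use Bernstein's inequality in the following form. For deterministic $y\in\mathbb C^n$,
$$\mathbb P\big(|(Wy)_j|>\tau t\big)\le4\exp\big(-c\min\{t^2/\|y\|^2,\ t/\|y\|_\infty\}\big).\tag{4}$$

**Lemma 1.** For every $M$ there is $K$ such that $\mathbb P(\|W\|>K\tau\sqrt n)\le e^{-M\sqrt n}$.

*Proof.* Rescale so that $C_0\tau=1$, and let $W'$ be an independent copy of $W$. The entries of $W-W'$ are symmetric, with tails at most $4e^{-t}$. Their moduli are thus stochastically dominated by $2$ plus a standard exponential variable. Let $\Lambda$ be skew-symmetric with independent two-sided exponential entries above the diagonal. Jensen's inequality and the contraction principle for random signs give, for convex increasing $f$,
$$\mathbb Ef(\|W\|)\le\mathbb Ef(\|W-W'\|)\le\mathbb Ef(3\|\Lambda\|).$$

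A matrix with independent centered entries and bounded fourth moments has expected norm $O(\sqrt n)$ (Latała, 2005). Applied to the triangular parts of $\Lambda$, this gives $\mathbb E\|\Lambda\|\le C\sqrt n$. A 1-Lipschitz function $Z$ of independent two-sided exponential variables satisfies $\mathbb Ee^{c(Z-\mathbb EZ)}\le C$ with absolute constants (see Bobkov and Ledoux, 1997). Hence $\mathbb Ee^{c\|W\|}\le e^{C\sqrt n}$, and Markov's inequality concludes. ∎

## B ANALYSIS OF THE FITTED DISC

### B.1 Location of the Global Minimizers

Define $\rho=\rho_n>0$ by
$$\sum_{d=1}^{n-1}\gamma_d\sin(\pi d/n)=0,\qquad \gamma_d=\psi'\big(\rho\sin(\pi d/n)\big)-\mu .$$
By monotonicity, $\rho_n$ converges to the solution of
$$\int_0^\pi\psi'(\rho\sin t)\sin t\,dt=2\mu.\tag{5}$$
In case (LS), the limit is $4\mu/\pi$. In case (CE), use $x-\frac{x^3}3\le\tanh x\le x-\frac{x^3}3+\frac{2x^5}{15}$ for $x\geq 0$. The integral is below $0.99$ at $\rho=0.7$ and above $1.01$ at $\rho=0.75$. Hence $0.7<\rho_n<0.75$.

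Set
$$X^*=\rho D(\zeta),\qquad G=\psi'(X^*)-\mu J=\sum_d\gamma_dS^d .$$
The matrix $X^*$ has norm $\lambda^*=\rho n/2$ and range $V=\operatorname{span}(\cos\theta,\sin\theta)$. By (1), $G$ vanishes on $V$. Moreover,
$$\|G\|\le0.39\,\lambda^*.\tag{6}$$
Indeed, by (2), the restriction of $\mu J$ to $V^\perp$ has norm at most $2\mu n/(3\pi)$. In case (LS) this gives $\|G\|\le(\frac13+o(1))\lambda^*$.

In case (CE), we have $|\tanh x-0.88x|\le0.03$ on $[0,0.75]$. This follows by concavity from the values at the endpoints and at $\tanh x=\sqrt{0.12}$. Since $X^*$ vanishes on $V^\perp$, we get $\|G\|\le(\frac1{3\pi}+0.03)n<0.39\cdot0.35\,n$, which proves (6).

**Lemma 2.** For every $W$ satisfying the conditions of $\mathcal G$, every minimizer satisfies $\|\hat X-X^*\|_F\le C\|W\|$.

*Proof.* Let $\Delta=\hat X-X^*$ and
$$\mathcal B=\sum_{j,k}\big(\psi(\hat X_{jk})-\psi(X^*_{jk})-\psi'(X^*_{jk})\Delta_{jk}\big).$$
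Since $\langle G,X^*\rangle=0$ and $\Delta$ has rank at most four,
$$0\ge F(\hat X)-F(X^*)\ge\mathcal B+\langle G,\hat X\rangle-2\|W\|\|\Delta\|_F.\tag{7}$$
Write $\hat X=\lambda(uv^\top-vu^\top)$ with $\lambda\geq 0$ and $u,v$ orthonormal. Let $\alpha,\beta\in[0,\pi/2]$ be their angles with $V$. Then $|\langle G,\hat X\rangle|\le2\lambda\|G\|\sin\alpha\sin\beta$, while
$$\|\Delta\|_F^2\ge2\lambda^2+2\lambda^{*2}-4\lambda\lambda^*\cos\alpha\cos\beta\ge4\lambda\lambda^*\sin\alpha\sin\beta .$$
By (6), $|\langle G,\hat X\rangle|\le0.195\|\Delta\|_F^2$. In view of (7), it suffices to prove
$$\mathcal B\ge0.205\|\Delta\|_F^2-C\|W\|^2.\tag{8}$$
In case (LS), $\mathcal B=\frac12\|\Delta\|_F^2$. The rest of the proof treats (CE), and we write $X=\hat X$.

*Step 1: three basic facts.* Compare with the disc $\frac2\pi D(\zeta)$ and use $\log\cosh x\le x^2/2$. This gives
$$F(X)\le-(\pi^{-2}-o(1))n^2\le-0.101\,n^2.\tag{9}$$
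By (3), every row satisfies
$$\sum_kX_{jk}\tanh X_{jk}=\sum_kA_{jk}X_{jk}.\tag{10}$$
Since $X$ has rank at most two, it satisfies the Plücker identity
$$X_{ab}X_{jk}=X_{aj}X_{bk}-X_{ak}X_{bj}.\tag{11}$$

*Step 2: the entries are bounded.* As $|x|(1-\tanh|x|)\le1$, identity (10) gives $\sum_k(1-|A_{jk}|)|X_{jk}|\le n$. On $\mathcal G$, each row therefore has at most $n/100$ entries of modulus above $B=80000$.

Each term of $F(X)$ is at least $\max(-|X_{jk}|,-\log2)$. By (9), at least $n^2/14$ ordered pairs have $|X_{jk}|\ge0.05$. Given $a,b$, at most $n^2/25$ pairs $(j,k)$ have a factor of modulus above $B$ on the right of (11). Choosing a pair in the first set and outside the second gives $|X_{ab}|\le40B^2$.

*Step 3: the average entry is large.* Concavity of $\tanh$ on $[0,\infty)$ gives $\log\cosh x\ge\frac12x\tanh x$. With (10) and Step 2,
$$F(X)\ge-\tfrac12\langle A,X\rangle\ge-\tfrac14\sum_{j,k}|X_{jk}|-Cn^{3/2}.$$
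By (9), $\sum_{j,k}|X_{jk}|\ge0.4\,n^2$.

*Step 4: most rows have a small average.* Let $f(x)=x(\tanh x-\frac12)$, which vanishes at $x_0=\frac12\log3<0.55$. We have $f''(x)=2(1-x\tanh x)/\cosh^2x$. So on $[0,\infty)$, the derivative $f'$ first increases and then decreases to $1/2$. As $f'(x_0)=3x_0/4\in(0.4,0.5)$, it follows that $f(x)\ge f'(x_0)(x-x_0)$ for all $x\ge0$.

Put $\omega_j=\sum_kW_{jk}X_{jk}$, and call row $j$ good if $\omega_j\le0.004n$. By (10), $\sum_kf(|X_{jk}|)\le\omega_j$. A good row thus satisfies $\sum_k|X_{jk}|\le0.56n$.

The rows of $X$ have norm at most $C\sqrt n$ and lie in one plane. Hence $\sum_j\omega_j^2\le Cn\|W\|^2$, and at most $C\|W\|^2/n$ rows are not good.

*Step 5: conclusion.* For good $a,b$, take moduli in (11) and sum over $j,k$. This gives $|X_{ab}|\le2(0.56)^2/0.4<1.6$. Since $|X^*_{ab}|\le0.75$, Taylor's formula bounds the corresponding term of $\mathcal B$ below by $\Delta_{ab}^2$ times
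$$\int_0^1\frac{(1-t)\,dt}{\cosh^2(0.75+0.85t)}=\frac{\log\cosh1.6-\log\cosh0.75-0.85\tanh0.75}{0.85^2}>\frac{0.9468-0.2583-0.5399}{0.7225}>0.205 .$$
There are at most $C\|W\|^2$ other terms. They are nonnegative and have $|\Delta_{ab}|\le C$. This proves (8). ∎

### B.2 Position of Each Player

Let $w_j=\bar\zeta_j(W\zeta)_j$, and define
$$c_1=\frac\rho n\sum_{d=0}^{n-1}\psi''\Big(\rho\sin\frac{\pi d}n\Big)\sin^2\frac{\pi d}n,\qquad c_2=\frac\rho n\sum_{d=0}^{n-1}\psi''\Big(\rho\sin\frac{\pi d}n\Big)\cos^2\frac{\pi d}n .$$
Both have positive limits. Integration by parts and (5) give
$$\pi c_2\to2\mu\tag{12}$$
for either loss, which is why the two losses share the same exponent. Let $\mathcal T$ be the real-linear map $\mathcal T(y)=\operatorname{Im}(y)/c_1-i\operatorname{Re}(y)/c_2$.

**Lemma 3.** On $\mathcal G$, we can write $\hat X=\rho D(z)$ with $z=\zeta+r$ and $\|r\|\le C\tau$. The numbers $x_j=\bar\zeta_jr_j$ satisfy
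$$|x_j|\le C\big(|w_j|/n+\tau/\sqrt n\big),\tag{13}$$
$$nx_j=\mathcal T\big(w_j+\bar\zeta_j(Wr)_j+b_j+e_j\big),\tag{14}$$
where, with the convention $b_{n+1}=b_1$,
$$\|b\|_\infty\le C\tau\sqrt n,\qquad\sum_{j=1}^n|b_{j+1}-b_j|^2\le C\tau^2,\qquad|e_j|\le C\big(|w_j|^2/n+\tau^2\big).$$

*Proof.* Let $u_*,v_*$ be the unit vectors in the directions $\cos\theta,\sin\theta$, and set
$$z=\frac{\hat Xv_*-i\hat Xu_*}{\sqrt{\rho\,u_*^\top\hat Xv_*}} .$$
By Lemma 2, $u_*^\top\hat Xv_*=\lambda^*+O(\tau\sqrt n)>0$. The rank-two identity (11) gives $\hat X=\rho D(z)$. The same formula applied to $X^*$ returns $\zeta$, so Lemma 2 also gives $\|r\|\le C\tau$. In particular, the $z_j$ are bounded and $\|r\|_1\le C\tau\sqrt n$.

Since $G\zeta=0$, equation (3) reads
$$\big(\psi'(\hat X)-\psi'(X^*)\big)z+Gr=W\zeta+Wr.\tag{15}$$
In row $j$, replace $z_k$ by $\zeta_k$ for the summation index $k$. This costs $O(\|r\|_1)$, and both $(Gr)_j$ and $(Wr)_j$ are $O(\tau\sqrt n)$. Hence
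$$\sum_k\Big[\psi'\big(\rho\operatorname{Im}(\bar z_j\zeta_k)\big)-\psi'\big(\rho\operatorname{Im}(\bar\zeta_j\zeta_k)\big)\Big]\zeta_k=(W\zeta)_j+O(\tau\sqrt n).$$
Multiply by $\bar r_j$ and take imaginary parts. As $\psi''$ is bounded away from zero on compact sets, the left side becomes at least $c\sum_k\operatorname{Im}(\bar r_j\zeta_k)^2=cn|r_j|^2/2$. This proves (13).

Next let $\theta_{jk}=\theta_k-\theta_j$, so that $\hat X_{jk}=\rho\operatorname{Im}\big(e^{i\theta_{jk}}(1+\bar x_j)(1+x_k)\big)$. Multiply row $j$ of (15) by $\bar\zeta_j$. By Taylor's formula, the first term becomes
$$\sum_k\rho\,\psi''(\rho\sin\theta_{jk})\operatorname{Im}\big(e^{i\theta_{jk}}(\bar x_j+x_k)\big)e^{i\theta_{jk}}+O\big(n|x_j|^2+\tau^2\big).$$
The summands are $\pi$-periodic in $\theta_{jk}$. The part containing $\bar x_j$ equals $n(ic_1\operatorname{Re}x_j-c_2\operatorname{Im}x_j)=n\mathcal T^{-1}(x_j)$, because the terms in $\sin\cdot\cos$ cancel. Call $B_j$ the part containing $x_k$, and set $b_j=-B_j-\bar\zeta_j(Gr)_j$. This gives (14), and (13) gives the bound on $e_j$.

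It remains to control $b$. The number $B_j$ is the value at $\theta_j$ of a $\pi$-periodic function. This function and its derivative are bounded by $C\|r\|_1$, so the sequence $(B_j)$ satisfies both required bounds.

For the other term, $\|Gr\|_\infty\le C\|r\|_1$. The cyclic increments of $\bar\zeta_j(Gr)_j$ have Euclidean norm at most $\|(S-\mathrm{Id})Gr\|+\frac\pi n\|Gr\|$. This is at most $C\tau$, because $\|G\|\le Cn$ and
$$\|(S-\mathrm{Id})G\|\le|\gamma_1|+|\gamma_{n-1}|+\sum_{d=2}^{n-1}|\gamma_d-\gamma_{d-1}|\le C.\qquad∎$$

### B.3 The Extreme Players

Let $1\le L=o(n)$. Call the first $L$ players *top* and the last $L$ players *bottom*, and let $E$ be the set of these $2L$ players. Put $t_j=j-\frac12$ for top players and $t_j=j-\frac12-n$ for bottom players. For $j\in E$, define
$$\xi_j=-\frac1{\tau\sqrt{n/2}}\sum_{k\notin E}W_{jk}\cos(\theta_k-\theta_j),\qquad R_j=\sum_{k\in E}W_{jk}\zeta_k .$$
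The $\xi_j$ are independent and centered, with variances in $[1-4L/n,1]$. By the Berry–Esseen theorem, their distribution functions converge to $\Phi$, uniformly in the argument and in $j$. Using (12), set
$$s_n=\frac{\tau\sqrt{n/2}}{\pi c_2}\sim\frac{\tau\sqrt n}{\sqrt8\,\mu}.$$

Work on $\mathcal G$, and call a player *regular* if $|w_j|\le\tau n^{4/5}$. By (13), the point $z_j$ of a regular player has an argument $\varphi_j=\theta_j+O(n^{-1/5})$. Let $Y_j=\frac n\pi\varphi_j$ for regular top players, and $Y_j=\frac n\pi(\varphi_j-\pi)$ for regular bottom players.

**Lemma 4.** On $\mathcal G$, the following hold.

(a) There is $\eta\in\mathbb R$ such that every regular $j\in E$ satisfies $Y_j=t_j+s_n(\xi_j+\eta+\varepsilon_j)$, with
$$|\varepsilon_j|\le C\left(\frac{|R_j|+|(Wr)_j|}{\tau\sqrt n}+\frac{|w_j|^2}{\tau n^{3/2}}+\sqrt{\frac Ln}\right).$$

(b) If $\hat X$ is transitive, then $Y_j>Y_k$ for every regular top $j$ and regular bottom $k$.

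(c) If $L=\lfloor n^{5/6}\rfloor$ and all players are regular, the converse of (b) holds.

*Proof.* (a) We have $\varphi_j-\theta_j=\operatorname{Im}x_j+O(|x_j|^2)$. By (13) and (14),
$$Y_j=t_j-\frac1{\pi c_2}\operatorname{Re}\big(w_j+\bar\zeta_j(Wr)_j+b_j\big)+O\big(|w_j|^2/n+\tau^2\big).$$
Here $\operatorname{Re}w_j=-\tau\sqrt{n/2}\,\xi_j+\operatorname{Re}(\bar\zeta_jR_j)$. Every $j\in E$ is within cyclic distance $L$ of player $1$, so $|b_j-b_1|\le C\tau\sqrt L$ by Cauchy–Schwarz. Take $\eta=-\operatorname{Re}b_1/(\tau\sqrt{n/2})$.

(b) Since $\|r\|\le C$, some player $m$ with $\theta_m\in[\pi/3,2\pi/3]$ has $|r_m|=o(1)$. Then $j$ beats $m$ and $m$ beats $k$. Transitivity forces $j$ to beat $k$. This means $\varphi_k-\varphi_j<\pi$, that is, $Y_j>Y_k$.

(c) Since $L/n\gg n^{-1/5}$, the smallest $\varphi_j$ belongs to a top player and the largest to a bottom player. By assumption they differ by less than $\pi$. Proposition 1 applies. ∎

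The next lemma controls all the errors at once, even after conditioning on a rare event.

**Lemma 5.** Let $L=\lfloor n^{5/6}\rfloor$ and $\mathcal H=\bigcap_{j\in E}\mathcal H_j$, where $\mathcal H_j$ is determined by $\xi_j$ and has probability at least $1/4$. Suppose that $\mathbb P(\mathcal H)\ge e^{-O(\sqrt n)}$ and $\mathbb P(\mathcal G^c)=o(\mathbb P(\mathcal H))$. Conditionally on $\mathcal H$, with probability tending to one, $\mathcal G$ holds, all players are regular, and $\max_{j\in E}|\varepsilon_j|=o(1)$.

The event $\mathcal H$ may be the whole probability space.

*Proof.* By (4), some player is not regular with probability at most $4ne^{-cn^{3/5}}=o(\mathbb P(\mathcal H))$. We may therefore assume that $\mathcal G$ holds and that all players are regular.

Fix $j\in E$. The event $\mathcal H_j$ involves only row $j$, and no other $\mathcal H_k$ involves an entry with index $j$. Given $\mathcal H$, row $j$ is thus independent of the entries without index $j$, and its law has density at most $4$ with respect to its original law. By (4), any vector $y$ determined by those other entries satisfies
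$$|(Wy)_j|\le\tau\|y\|\log^2n,\tag{16}$$
except with conditional probability $Ce^{-c\log^2n}$.

By a union bound, we may assume (16) for all $j\in E$ and for the following choices of $y$: the vector $\zeta$, its restriction to $E$, the indicators of initial intervals of $[n]$, and the vector
$$y^{(j)}_k=\zeta_k\,\mathcal T\big(w_k-\bar\zeta_kW_{kj}\zeta_j\big)\quad(k\ne j),\qquad y^{(j)}_j=0 .$$
The first two choices give $|w_j|\le\tau\sqrt n\log^2n$ and $|R_j|\le\tau\sqrt{2L}\log^2n$.

Insert (14) into $(Wr)_j=\sum_kW_{jk}\zeta_kx_k$. There are three contributions.

- The terms $w_k$ contribute at most $\frac1n\big(|(Wy^{(j)})_j|+C\sum_kW_{jk}^2\big)\le C\tau^2\log^2n$, since $\|y^{(j)}\|\le C\tau n$.
- The sequence $\zeta_k\mathcal T(b_k)$ has supremum and total variation at most $C\tau\sqrt n$. By summation by parts and (16), it contributes at most $C\tau^2\log^2n$.
- We have $\|e\|\le C(\|w\|_\infty\|w\|/n+\tau^2\sqrt n)\le C\tau^2n^{4/5}$. The remaining terms thus contribute at most $\frac Cn\|W\|(\|Wr\|+\|e\|)\le C\tau^3n^{3/10}$.

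Each is $o(\tau\sqrt n)$, and Lemma 4(a) concludes. ∎

## C PROOFS OF THEOREMS AND PROPOSITIONS

### C.1 Propositions 1 and 2

*Proposition 1.* In an open half-plane, $j$ beats $k$ exactly when $z_j$ has the smaller argument, which is a transitive relation. Conversely, let $D(z)$ be transitive with $z\ne0$. Among the players with $z_j\ne0$, some $j$ is beaten by nobody. Then $\operatorname{Im}(\bar z_jz_k)\ge0$ for all $k$, which defines a closed half-plane. If $D(z)\neq0$, this row is also nonzero, and it belongs to the range of $D(z)$. ∎

*Proposition 2.* Both $2P-1$ and $\operatorname{logit}(P)$ are positive multiples of $J$, so (2) applies. For the cross entropy, apply Lemma 2 to $W=0$. ∎

### C.2 Theorem 1 (Leading Disc) and Theorem 2

Here $\tau$ is fixed, and $2\mathcal Is_n\sim\kappa\sqrt n$. In Theorem 2, $\tau/\mu=1/\sqrt3$. Both statements therefore reduce to
$$\log\mathbb P(\hat X\text{ is transitive})\sim-2\mathcal Is_n .$$
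Let $h=-\log\Phi$, which is positive, decreasing and convex. Fix $\delta\in(0,1/2)$ and $T\ge2$.

**Lower bound.** Take $L=\lfloor n^{5/6}\rfloor$. Let $\mathcal H_j$ be the event $t_j/s_n+\xi_j>\delta$ for top players, and the event $t_j/s_n+\xi_j<-\delta$ for bottom players. Uniformly in $j$,
$$\mathbb P(\mathcal H_j)=\Phi(|t_j|/s_n-\delta)+o(1)\ge1/4 .$$
We use this estimate when $|t_j|\le Ts_n$. For the other players, Chebyshev's inequality gives $-\log\mathbb P(\mathcal H_j)\le Cs_n^2/t_j^2$ with an absolute constant $C$. By independence and a Riemann sum,
$$\log\mathbb P(\mathcal H)\ge-s_n\Big(2\int_0^Th(t-\delta)\,dt+\frac CT+o(1)\Big).$$
By Lemma 1, we can choose $K$ so that $\mathbb P(\mathcal G^c)=o(\mathbb P(\mathcal H))$. By Lemmas 4 and 5, $\hat X$ is then transitive with conditional probability tending to one given $\mathcal H$. Letting $T\to\infty$ and $\delta\to0$ proves the lower bound.

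**Upper bound.** Choose $K$ so that $\mathbb P(\mathcal G^c)\le e^{-(\kappa+1)\sqrt n}$, and take $L=\lfloor Ts_n\rfloor$.

For $j\in E$, split $R_j=R_j^++R_j^-$ according to whether $k>j$ or $k<j$. Let $R_j'=(W\zeta)_j-R_j$. Call $j$ *exceptional* if
$$|R_j^+|>n^{2/5},\quad|R_j^-|>n^{2/5},\quad|R'_j|>n^{3/5},\quad\text{or}\quad|(Wr)_j|>n^{2/5}.$$
On $\mathcal G$ we have $\|Wr\|\le C\sqrt n$, so the last condition holds for $O(n^{1/5})$ players.

Each of the first three conditions defines events that are independent across $j$. By Chebyshev's inequality, these events have probability at most $Cn^{-1/5}$. With $m=\lceil\sqrt{n/\log n}\rceil$, the probability that one of the three conditions holds for at least $m$ players is at most
$$3\cdot2^{2L}(Cn^{-1/5})^m\le e^{-c\sqrt{n\log n}},$$
which is negligible. We may thus assume that the exceptional set $Z$ has at most $4m$ elements. There are $e^{o(\sqrt n)}$ such subsets of $E$.

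Players in $E\setminus Z$ are regular and have $\varepsilon_j=o(1)$, uniformly. If $\hat X$ is transitive, Lemma 4 gives a real number $y$ such that, outside $Z$,
$$t_j/s_n+\xi_j\ge y-\delta\ \text{ for top }j,\qquad t_j/s_n+\xi_j\le y+\delta\ \text{ for bottom }j.\tag{17}$$
We bound the probability of (17) for a deterministic set $Z$.

If $y>T$, then $\xi_j\ge-\delta$ for all top $j\notin Z$. This has probability at most $e^{-(Th(1)-o(1))s_n}$. The case $y<-T$ is symmetric.

If $|y|\le T$, then (17) holds with $2\delta$ in place of $\delta$ for some $y_0$ in the finite set $\delta\mathbb Z\cap[-T,T]$. For a given $y_0$, the constraints are independent and have probabilities bounded away from zero. Omitting those in $Z$ changes the product by a factor $e^{o(\sqrt n)}$. The probability is therefore at most
$$\exp\Big(-s_n\int_0^T\big[h(t-y_0+2\delta)+h(t+y_0+2\delta)\big]dt+o(\sqrt n)\Big).$$
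By convexity, the integrand is at least $2h(t+2\delta)$. Summing over $Z$ and $y_0$ gives
$$\limsup_n\frac{\log\mathbb P(\mathcal G,\ \hat X\text{ is transitive})}{s_n}\le-\min\Big\{Th(1),\ 2\int_0^Th(t+2\delta)\,dt\Big\}.$$
Let $T\to\infty$ and $\delta\to0$. ∎

### C.3 Theorem 1 (Other Discs)

Keep $\tau$ and $K$ fixed as in the upper bound. We show that the probability that $\mathcal G$ holds and a non-leading disc is transitive is at most $e^{-cn}$. This completes the proof of Theorem 1.

By Proposition 1, such a disc provides a unit vector $v\ge0$ with $A^2v=-\lambda^2v$ and $\|Av\|=\lambda>0$. By (2) and Weyl's inequality,
$$\lambda\le\frac{2\mu n}{3\pi}+K\tau\sqrt n.\tag{18}$$

**Case 1: $\lambda\ge1000K\tau\sqrt n$.** The vector $x=v-iAv/\lambda$ satisfies $Ax=i\lambda x$ and $\|x\|=\sqrt2$. Thus $\|(\mu J-i\lambda)x\|\le\lambda\|x\|/1000$. Let $x'$ be the projection of $x$ on the span of the $\zeta^{(q)}$ with
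$$\Big|\mu\cot\frac{\pi q}{2n}-\lambda\Big|\le\frac\lambda{100}.$$
Then $\|x-x'\|\le0.1\|x\|$.

Let $p=\lfloor\pi\lambda/(2\mu)\rfloor$. As $\lambda\to\infty$, each of these $q$ satisfies $|p\pi q/n-\pi|\le0.04$. Hence
$$\|(S^p+\mathrm{Id})v\|\le\|(S^p+\mathrm{Id})x\|\le(0.04+0.2)\sqrt2<1 .$$
On the other hand, (18) gives $p\le n/2$. Since $v\ge0$,
$$\langle v,S^pv\rangle\ge-\sum_{j\le p}v_jv_{n-p+j}\ge-\tfrac12 .$$
So $\|(S^p+\mathrm{Id})v\|^2\ge1$. This case is impossible.

**Case 2: $\lambda<1000K\tau\sqrt n$.**

*Step 1: $v$ is nearly sparse.* We have $\|Jv\|\le C\sqrt n$. By (2), $\langle Jv,\cos\theta\rangle=\cot(\frac\pi{2n})\langle v,\sin\theta\rangle$. Hence $\sum_jv_j\sin\theta_j\le C$.

Let $m=\lceil n^{3/4}\rceil$. Let $U$ consist of the first $m$ indices, the last $m$ indices, and the $m$ other indices where $v$ is largest. Away from the first and last $m$ indices, the coordinates of $v$ sum to at most $Cn/m$. Outside $U$, each is therefore at most $Cn/m^2$, and their squares sum to at most $Cn^2/m^3$. So $v$ is within $Cn^{-1/8}$ of a unit vector $v_0$ supported on $U$.

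*Step 2: reduction to a small net.* Let $V_m\subset\mathbb R^n$ be spanned by the real and imaginary parts of the $\zeta^{(q)}$ with $|q|\le m$. It has dimension at most $m+1$. By (2), $\operatorname{dist}(Jx,V_m)\le n^{1/4}\|x\|$ for every real $x$. Applying this to $v$ and to $Av$ gives
$$Av=Wv+y+O(n^{1/4}),\qquad-\lambda^2v=WAv+y'+O(n^{3/4}),$$
where the errors are in norm, and $y,y'\in V_m$ have norm at most $Cn$. With $y''=y'+\lambda^2v_0\in V_m+\mathbb R^U$, we obtain
$$\|W(Wv_0+y)+y''\|\le Cn^{7/8}.\tag{19}$$
For each $U$, replace $v_0,y,y''$ by points of fixed $1/n$-nets of the corresponding sphere and balls. Inequality (19) persists with a larger $C$. There are only $e^{O(m\log n)}=e^{o(n)}$ choices of $(U,v_0,y,y'')$.

*Step 3: each choice is unlikely.* Let $W'$ be a block of $W$ with at least $n/3$ rows, whose row and column sets are disjoint. For a deterministic unit vector $x$ and any deterministic $a$,
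$$\mathbb P(\|W'x+a\|\le c\sqrt n)\le e^{-cn}.\tag{20}$$
Indeed, the coordinates are independent, with second moments $\tau^2+a_j^2$ and fourth moments at most $C(\tau^2+a_j^2)^2$. By the Paley–Zygmund inequality, each exceeds $\tau/2$ in modulus with probability bounded below. Hoeffding's inequality then gives (20).

Fix a choice from the net, and put $f=Wv_0+y$. Applying (20) to the block $U^c\times U$ gives $\|f_{U^c}\|\ge c\sqrt n$, except with probability $e^{-cn}$.

Condition on the entries with an index in $U$, which determine $f$. Split $U^c$ into halves $U_1,U_2$, with $\|f_{U_1}\|^2\ge\frac12\|f_{U^c}\|^2$. Condition further on all independent entries outside the block $U_2\times U_1$, and apply (20) to this block. We get $\|Wf+y''\|\ge cn$, except with probability $e^{-cn}$. This contradicts (19), and a union bound over the net concludes. ∎

### C.4 Proposition 3

Apply Lemma 5 without conditioning. With probability tending to one, player $n$ beats player $1$ in $\hat X$ exactly when $Y_n>Y_1$. This reads
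$$\xi_n-\xi_1>1/s_n+\varepsilon_1-\varepsilon_n .$$
The right side tends to zero in probability, and the left side converges in law to $\mathcal N(0,2)$. ∎

### C.5 Theorem 3

For $A=2\hat P-1$ we have $\mu=1/2$ and $\tau^2=3/(4N)$, so $s_n\sim\sqrt{3n/(8N)}$. By Hoeffding's inequality, the standardized entries are uniformly sub-Gaussian. Since $N/\log n\to\infty$, all entries above the diagonal lie in $[0.4,0.6]$ with probability tending to one. This proves the first claim. With Lemma 1, it also gives $\mathbb P(\mathcal G)\to1$, so the cross-entropy disc exists with probability tending to one.

Apply Lemmas 4 and 5 without conditioning. Outside an event of vanishing probability, $\max_{j\in E}|\varepsilon_j|=o(1)$, and $\hat X$ is transitive if and only if
$$\min_{j\text{ top}}\big(t_j+s_n(\xi_j+\varepsilon_j)\big)>\max_{k\text{ bottom}}\big(t_k+s_n(\xi_k+\varepsilon_k)\big).\tag{21}$$

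Suppose that $s<\infty$. The terms $s_n\varepsilon_j$ vanish uniformly. For fixed $m$, Chebyshev's inequality gives
$$\sum_{m<j\le L}\mathbb P(t_j+s_n\xi_j<m/2)\le C/m,$$
and likewise for bottom players and for the Gaussian sequence. Apply the central limit theorem to the $m$ extreme players at each end, and let $m\to\infty$. The two sides of (21) converge jointly in law to $(M_s,-M'_s)$. The sum $M_s+M'_s$ has no atoms if $s>0$, and equals $1$ if $s=0$. Hence $p_n\to Q(s)$.

Suppose that $s=\infty$. Divide (21) by $s_n$ and keep the $m$ extreme players at each end. The upper limit of $p_n$ is at most the probability that $m$ independent standard Gaussians all exceed $m$ others. This equals $\binom{2m}m^{-1}$, so $p_n\to0$.

Finally, $Q(0)=1$, and for $0<s<\infty$,
$$0<\prod_{k\ge1}\Phi\Big(\frac{k-1/2}s\Big)^2\le Q(s)\le\Phi\Big(\frac1{s\sqrt2}\Big)<1 .$$
The two equivalences follow by passing to subsequences along which $n/N$ converges in $[0,\infty]$. ∎

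### C.6 Proposition 4

Fix an odd integer $q>1/\varepsilon$. The vectors $f_l=(\sin(\pi ld/n))_{d=1}^{n-1}$, for $1\le l<n$, are orthogonal with squared norm $n/2$. Define
$$a=\frac{f_q+|f_q|}2+\frac1{8q}\mathbf 1,\qquad A=\sum_{d=1}^{n-1}a_dS^d .$$
Then $a_d=a_{n-d}$ and $0<a_d<2$. So both $2P-1=A/2$ and $\operatorname{logit}(P)=A$ define transitive games without ties.

For $l\ne q$, Cauchy–Schwarz gives $|\langle a,f_l\rangle|\le(\frac14+\frac1{8q})n$. The function $\sin(qt)$ is positive on $(q+1)/2$ of its $q$ arches in $[0,\pi]$, and $\langle\mathbf 1,f_q\rangle>0$. Hence
$$\langle a,f_q\rangle\ge\Big(\frac14+\frac1{4q}-o(1)\Big)n .$$
By (1), the leading disc of $A$ is a positive multiple of $D(\zeta^{(q)})$.

The arguments $q\theta_j$ are evenly spaced in $[0,q\pi]$. A closed half-plane therefore contains at most $(\frac12+\frac1{2q}+o(1))n$ of the points, and Proposition 1 gives the claim.

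For optimality, take any disc and a line through the origin that contains no nonzero $z_j$. One of its open sides contains at least half of the nonzero points. These players form a transitive set, and adding the players at the origin, who tie with everyone, preserves transitivity. ∎
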